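\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}

\newtheorem{assumption}{A}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\csp}{\overline{sp}}
\DeclareMathOperator{\esssup}{ess\,sup}

\begin{document}

\title{The Canonical Decomposition of Factor Models:\\ A Proof by Summing Squared Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the canonical decomposition of Gersing, Barigozzi, Rust and Deistler, which splits a panel of time series into a static common, a weak common and a dynamic idiosyncratic component. The original proof rests on the representation theorems of Chamberlain and Rothschild and of Forni and Lippi. We replace both by an elementary criterion. A random variable is orthogonal to the static factors at time $t$ exactly when its squared covariances with the observations at time $t$ are summable. It is orthogonal to the common shocks exactly when its squared covariances with the observations at all times are summable. The decomposition exists because the first sum is part of the second, and it is unique because both sums depend on the observations alone.
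\end{abstract}

\section{Introduction}

Let $(y_{it}: i\in\mathbb N,\ t\in\mathbb Z)$ be an infinite panel of zero-mean, jointly stationary time series. Its co-movements can be described in two ways. In the static model of \citet{CR83},
\[
y_{it}=C_{it}+e_{it}=\Lambda_iF_t+e_{it},
\]
finitely many pervasive factors $F_t$ act without delay, and the covariance matrices of the remainder have bounded eigenvalues. In the Generalised Dynamic Factor Model of \citet{FHLR00} and \citet{FL01},
\[
y_{it}=\chi_{it}+\xi_{it}=\sum_{j\ge0}K_i(j)\varepsilon_{t-j}+\xi_{it},
\]
finitely many pervasive shocks $\varepsilon_t$ act through filters, and the bound is imposed on the spectral densities of the remainder. \citet[Theorem 5]{GBRD}, henceforth GBRD, show that the two descriptions fit together in a unique decomposition
\begin{equation}\label{eq:dec}
y_{it}=C_{it}+e^\chi_{it}+\xi_{it}
\end{equation}
into orthogonal terms. They call $e^\chi_{it}=\chi_{it}-C_{it}$ the \emph{weak common component}.

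The main step in their proof is quoted from the literature. It states that $C_{it}$ and $\chi_{it}$ are the projections of $y_{it}$ on two spaces of limits of weighted averages, the aggregation spaces. This is taken from the static and dynamic representation theorems (Theorems 2 and 4 in GBRD), for which the reader is sent to \citet{G23} and \citet{FL01}. The dynamic theorem is proved by setting up a spectral calculus for infinite-dimensional processes and constructing the shocks as limits of suitably rotated dynamic principal components. \citet{BH24}, following \citet{HL13}, instead define the common components as projections. The nesting of the two spaces is then immediate, but representation theorems are again used to match the projections with the components of the two models.

This paper gives a proof that needs neither representation theorem and constructs no averages or principal components. We test the panel against an arbitrary random variable $u$ of finite variance, setting
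\begin{equation}\label{eq:Q}
Q_t(u):=\sum_{i\in\mathbb N}\bigl|\E[y_{it}\bar u]\bigr|^2,
\qquad
Q(u):=\sum_{t\in\mathbb Z}Q_t(u).
\end{equation}
The idiosyncratic terms always contribute a finite amount to such a sum, whereas the pervasive terms contribute either zero or infinity. This gives (Lemma \ref{lem:test})
\[
Q_t(u)<\infty\iff u\perp F_t,
\qquad\qquad
Q(u)<\infty\iff u\perp\varepsilon_s\ \text{ for all } s .
\]
The orthogonality in \eqref{eq:dec} then follows from $Q_t\le Q$, and uniqueness from the fact that \eqref{eq:Q} refers to neither model (Theorem \ref{thm:main}). The tools are the Cauchy--Schwarz inequality, Parseval's identity and orthogonal projection.

Several ingredients have precedents. Lemma \ref{lem:bessel} is the textbook bound for Bessel sequences \citep{C03}, and an estimate of the same type controls the pricing errors in \citet{CR83}. The static half of the criterion is closest to \citet{BP15}, who express idiosyncrasy as boundedness of the covariance operator on $\ell^2$ and pervasiveness as a strong form of linear independence of the loadings. The criterion is dual to the description by aggregation, through a standard identity for unbounded operators \citep[see, e.g.,][]{HSS18}. What is new, to our knowledge, is the criterion for the two models together and its use in place of the representation theorems.

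Section \ref{sec:setting} gives the assumptions, Section \ref{sec:test} the criterion, and Section \ref{sec:main} the theorem and its proof, followed by remarks and an example. Section \ref{sec:conc} concludes. The Appendix proves the duality just mentioned, which is used only in the remarks and the example.

\paragraph{Basic notation.}
We write $\mathcal H$ for the Hilbert space of all complex, zero-mean, square integrable random variables on the underlying probability space, with $\langle v,u\rangle=\E[v\bar u]$. If $v$ is a random vector, $\langle v,u\rangle$ is taken coordinatewise. Closed linear spans are denoted by $\csp$, transposes by a prime, conjugate transposes by a star, and the imaginary unit by $\iota$. For a double sequence $(z_{it})$ we put $z^n_t=(z_{1t}\cdots z_{nt})'$ and $\Gamma^n_z=\E[z^n_tz^{n\prime}_t]$, and we normalise spectral densities by $\E[z^n_tz^{n\prime}_s]=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\iota(t-s)\theta}f^n_z(\theta)\,d\theta$. The $j$-th largest eigenvalue of a Hermitian matrix $A$ is $\mu_j(A)$. If $B$ is $n\times m$ with $n\ge m$, then $\mu_m(BB^*)$ is the smallest eigenvalue of $B^*B$, so that
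\begin{equation}\label{eq:ray}
\|Ba\|^2\ge\mu_m(BB^*)\,\|a\|^2,\qquad a\in\mathbb C^m .
\end{equation}

\section{Representation theory}

\subsection{Stationary double sequences and their factor structures}\label{sec:setting}

The following three assumptions are those of GBRD. All variables and coefficients in them are real, and all variables belong to $\mathcal H$.

\begin{assumption}[Stationary Double Sequence]\label{A:stat}
For every $n$, the process $(y^n_t:t\in\mathbb Z)$ is weakly stationary and has a spectral density $f^n_y$.
\end{assumption}

\begin{assumption}[$r$-Static Factor Structure]\label{A:static}
We have $y_{it}=C_{it}+e_{it}$ with $C_{it}=\Lambda_iF_t$, where $F_t$ has finite dimension $r$, $\E[F_tF_t']=I_r$ and $\E[F_te_{it}]=0$ for all $i,t$. Moreover,
\[
\text{(i) }\ \sup_n\mu_r(\Gamma^n_C)=\infty;
\qquad
\text{(ii) }\ M_e:=\sup_n\mu_1(\Gamma^n_e)<\infty .
\]
\end{assumption}

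\begin{assumption}[$q$-Dynamic Factor Structure]\label{A:dyn}
We have $y_{it}=\chi_{it}+\xi_{it}$ with $\chi_{it}=\sum_{j\ge0}K_i(j)\varepsilon_{t-j}$, where $(\varepsilon_t)$ is orthonormal white noise of finite dimension $q$, $\sum_j\|K_i(j)\|^2<\infty$ and $\E[\varepsilon_t\xi_{is}]=0$ for all $i,s,t$. Moreover,
\[
\text{(i) }\ \sup_n\mu_q(f^n_\chi(\theta))=\infty\ \text{ a.e.};
\qquad
\text{(ii) }\ M_\xi:=\esssup_\theta\,\sup_n\mu_1(f^n_\xi(\theta))<\infty .
\]
\end{assumption}

If $r=0$ or $q=0$, the corresponding common component is zero and condition (i) is void. Let $\Lambda^n$ be the matrix with rows $\Lambda_i$, and $k^n(\theta)$ the matrix with rows $k_i(\theta)=\sum_jK_i(j)e^{-\iota j\theta}$, for $i\le n$. Then $\Gamma^n_C=\Lambda^n\Lambda^{n\prime}$ and $f^n_\chi=k^nk^{n*}$. We also put $\mathbb H(\varepsilon)=\csp(\varepsilon_s:s\in\mathbb Z)$.

\paragraph{Aggregation.}
The statement of the theorem involves weighted averages of a double sequence $(z_{it})$. A \emph{static weight} is a row $c\in\ell^2$ for which $cz_t:=\lim_n\sum_{i\le n}c_iz_{it}$ exists in $\mathcal H$.\footnote{GBRD take static weights to be real, without loss of generality. For real data this selects the real elements of the space $\mathbb S_t$ below, and Theorem \ref{thm:main} holds for that convention a fortiori.} A \emph{dynamic weight} is a row $c$ of measurable functions on $[-\pi,\pi]$ such that $\|c\|^2:=\frac1{2\pi}\int\sum_i|c_i(\theta)|^2d\theta<\infty$ and $c(L)z_t:=\lim_nc^n(L)z^n_t$ exists in $\mathcal H$. Here $c^n(L)$ is the filter with transfer function $c^n=(c_1\cdots c_n)$.

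\begin{definition}[Aggregation Spaces and Idiosyncratic Sequences]
A sequence of static or dynamic weights $(c^{(k)})$ is an \emph{averaging sequence} if $\|c^{(k)}\|\to0$. The space $\mathbb S_t(z)$ consists of all limits of $c^{(k)}z_t$ along static averaging sequences, and $\mathbb D(z)$ of all limits of $c^{(k)}(L)z_t$ along dynamic ones. We call $(z_{it})$ \emph{statically (dynamically) idiosyncratic} if, for every $t$, every static (dynamic) averaging sequence gives the limit $0$.
\end{definition}

\subsection{A summability criterion}\label{sec:test}

\begin{lemma}[Bessel Bound]\label{lem:bessel}
Let $(z_\alpha)$ be a countable family in $\mathcal H$ with $\|\sum c_\alpha z_\alpha\|^2\le M\sum|c_\alpha|^2$ for all finitely supported $c$. Then $\sum_\alpha|\langle z_\alpha,u\rangle|^2\le M\|u\|^2$ for all $u\in\mathcal H$.
\end{lemma}

\begin{proof}
Take $c_\alpha=\overline{\langle z_\alpha,u\rangle}$ on a finite set of indices and let $S=\sum|c_\alpha|^2$. Then $S=\langle\sum c_\alpha z_\alpha,u\rangle\le\sqrt{MS}\,\|u\|$, so $S\le M\|u\|^2$.
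\end{proof}

\begin{lemma}[Summability Criterion]\label{lem:test}
Let $u\in\mathcal H$, and let $Q_t$ and $Q$ be as in \eqref{eq:Q}.
\begin{itemize}
\item[(a)] Under A\ref{A:static}, $Q_t(u)<\infty$ if and only if $u\perp F_t$.
\item[(b)] Under A\ref{A:dyn}, $Q(u)<\infty$ if and only if $u\perp\mathbb H(\varepsilon)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By A\ref{A:static}(ii) and Lemma \ref{lem:bessel}, the sequence $(\langle e_{it},u\rangle)_i$ is square summable. Hence $Q_t(u)<\infty$ if and only if $(\langle C_{it},u\rangle)_i$ is square summable. With $a=\langle F_t,u\rangle$,
\[
\sum_i|\langle C_{it},u\rangle|^2=\sup_n\|\Lambda^na\|^2 .
\]
This is zero if $a=0$. Otherwise it is infinite, by \eqref{eq:ray} and A\ref{A:static}(i).

(b) For finitely many rows $c_t\in\mathbb C^{1\times n}$ and $c(\theta)=\sum_tc_te^{\iota t\theta}$, A\ref{A:dyn}(ii) gives
\[
\Bigl\|\sum_tc_t\xi^n_t\Bigr\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}c(\theta)f^n_\xi(\theta)c(\theta)^*d\theta\le M_\xi\sum_t\|c_t\|^2 .
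\]
By Lemma \ref{lem:bessel}, the array $(\langle\xi_{it},u\rangle)_{i,t}$ is square summable. Hence $Q(u)<\infty$ if and only if $(\langle\chi_{it},u\rangle)_{i,t}$ is square summable. The vectors $a_t=\langle\varepsilon_t,u\rangle$ are square summable because the shocks are orthonormal, so $a(\theta)=\sum_ta_te^{-\iota t\theta}$ is square integrable. The numbers $\langle\chi_{it},u\rangle=\sum_jK_i(j)a_{t-j}$, $t\in\mathbb Z$, are the Fourier coefficients of the integrable function $k_i(\theta)a(\theta)$. Parseval's identity\footnote{It holds for every integrable function, with values in $[0,\infty]$: if the coefficients are square summable, the function is square integrable, by the Riesz--Fischer theorem and the uniqueness of Fourier coefficients.} and monotone convergence give
\[
\sum_{i,t}|\langle\chi_{it},u\rangle|^2=\frac1{2\pi}\int_{-\pi}^{\pi}\sup_n\|k^n(\theta)a(\theta)\|^2\,d\theta .
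\]
This is zero if all $a_t$ vanish. Otherwise $a(\theta)\neq0$ on a set of positive measure, and the integrand is infinite almost everywhere on that set, by \eqref{eq:ray} and A\ref{A:dyn}(i).
\end{proof}

\subsection{The canonical decomposition}\label{sec:main}

\begin{theorem}[Canonical Decomposition; GBRD, Theorem 5]\label{thm:main}
Let A\ref{A:stat} hold.
\begin{enumerate}
\item For every $t$, $\mathbb S_t(y)\subseteq\mathbb D(y)$. If $(y_{it})$ is dynamically idiosyncratic, both spaces equal $\{0\}$.
\item If A\ref{A:static} and A\ref{A:dyn} hold as well, then $y_{it}=C_{it}+e^\chi_{it}+\xi_{it}$, where $\chi_{it}=C_{it}+e^\chi_{it}$, $e_{it}=e^\chi_{it}+\xi_{it}$, and
\[
\E[e^\chi_{it}\xi_{js}]=\E[C_{it}\xi_{js}]=\E[C_{it}e^\chi_{jt}]=0,\qquad i,j\in\mathbb N,\quad s,t\in\mathbb Z .
\]
The sequence $(e^\chi_{it})$ is statically idiosyncratic, and it is the static idiosyncratic component of $(\chi_{it})$.
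\item The decomposition is unique: all representations of $(y_{it})$ satisfying A\ref{A:static} and A\ref{A:dyn}, with any numbers of factors and shocks, give the same three terms.
\end{enumerate}
\end{theorem}

\begin{proof}
A static weight, viewed as a constant function of $\theta$, is a dynamic weight with the same norm and the same output. So $\{0\}\subseteq\mathbb S_t(y)\subseteq\mathbb D(y)$, and in the dynamically idiosyncratic case $\mathbb D(y)=\{0\}$ by definition. This gives part 1, in the same way as in GBRD.

For part 2, Lemma \ref{lem:test} shows that
\[
u\perp\mathbb H(\varepsilon)\ \Longrightarrow\ Q(u)<\infty\ \Longrightarrow\ Q_t(u)<\infty\ \Longrightarrow\ u\perp F_t ,
\]
so the coordinates of $F_t$ lie in $\mathbb H(\varepsilon)$. Define $e^\chi_{it}:=\chi_{it}-C_{it}=e_{it}-\xi_{it}$. Both $C_{it}$ and $e^\chi_{it}$ lie in $\mathbb H(\varepsilon)$, and are therefore orthogonal to every $\xi_{js}$. Being orthogonal to $e_{jt}$ and to $\xi_{jt}$, $C_{it}$ is also orthogonal to their difference $e^\chi_{jt}$, and the same holds for $F_t$. Next, $\Gamma^n_e=\Gamma^n_{e^\chi}+\Gamma^n_\xi$ gives $\mu_1(\Gamma^n_{e^\chi})\le M_e$ for all $n$. Thus $\|ce^\chi_t\|^2\le M_e\|c\|^2$ for every static weight $c$, so $(e^\chi_{it})$ is statically idiosyncratic. It also follows that $\chi_{it}=\Lambda_iF_t+e^\chi_{it}$ is a representation of $(\chi_{it})$ satisfying A\ref{A:static}, with idiosyncratic component $e^\chi_{it}$.

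For part 3, the orthogonality conditions in A\ref{A:static} and A\ref{A:dyn} say that $C_{it}=\proj(y_{it}\mid\csp(F_t))$ and $\chi_{it}=\proj(y_{it}\mid\mathbb H(\varepsilon))$. By Lemma \ref{lem:test},
\begin{equation}\label{eq:spaces}
\csp(F_t)=\{u:Q_t(u)<\infty\}^\perp,
\qquad
\mathbb H(\varepsilon)=\{u:Q(u)<\infty\}^\perp .
\end{equation}
The right-hand sides depend only on $(y_{it})$. Hence so do $C_{it}$ and $\chi_{it}$, and with them $e^\chi_{it}$ and $\xi_{it}$. The static half of this argument, applied to $(\chi_{it})$, shows that its static idiosyncratic component is unique too.
\end{proof}

The proof is now complete. The remarks below relate it to the usual theory.

\begin{rem}[What is used and what is not]
No rate of divergence is needed, nor any uniformity in $\theta$ in A\ref{A:dyn}(i). The factors and shocks are not assumed to lie in the closed span of the observations. This follows from \eqref{eq:spaces}, since $Q(u)=0$ for every $u$ orthogonal to that span. The restriction to lags $j\ge0$ plays no role either, so the proof covers the two-sided model of \citet{FL01}. The representation theorems also state that a gap in the eigenvalues of $\Gamma^n_y$ or $f^n_y$ produces a factor structure. That statement is not part of Theorem \ref{thm:main}, where A\ref{A:static} and A\ref{A:dyn} are hypotheses, and we neither use nor reprove it.
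\end{rem}

The right-hand sides of \eqref{eq:spaces} make sense without any factor structure, and they always equal the aggregation spaces (the proof is in Appendix \ref{app:dual}).

\begin{proposition}[Dual Description of the Aggregation Spaces]\label{prop:dual}
Under A\ref{A:stat}, $\mathbb S_t(y)=\{u:Q_t(u)<\infty\}^\perp$ and $\mathbb D(y)=\{u:Q(u)<\infty\}^\perp$.
\end{proposition}

\begin{rem}[The projection formulas as a by-product]\label{rem:proj}
By \eqref{eq:spaces} and Proposition \ref{prop:dual}, $\mathbb S_t(y)=\csp(F_t)$ under A\ref{A:static} and $\mathbb D(y)=\mathbb H(\varepsilon)$ under A\ref{A:dyn}. We thus recover the formulas $C_{it}=\proj(y_{it}\mid\mathbb S_t(y))$ and $\chi_{it}=\proj(y_{it}\mid\mathbb D(y))$, which the original proof takes as its input.
\end{rem}

\begin{rem}[When the inclusion is strict]
GBRD write part 1 with the symbol $\subset$. Their proof gives the inclusion stated above, while their introduction describes it as strict. Under A\ref{A:dyn} it is indeed strict unless $(y_{it})$ is dynamically idiosyncratic. If $q\ge1$, the coordinates of $\varepsilon_{t+1}$ lie in $\mathbb D(y)$ by Remark \ref{rem:proj}, but they are orthogonal to $y_{it}$ for all $i$, and hence to $\mathbb S_t(y)$. If $q=0$, then $\|c(L)y_t\|^2\le M_\xi\|c\|^2$ for every dynamic weight, so $(y_{it})$ is dynamically idiosyncratic. Under A\ref{A:stat} alone, and with the same scalars for both spaces, strictness can fail.
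\end{rem}

\begin{example}[Equal, non-zero aggregation spaces]
Let $(\eta_t)$ be scalar white noise with unit variance, let $h:\mathbb N\to\mathbb Z$ take every value infinitely often, and put $y_{it}=\eta_{t-h(i)}$. Then A\ref{A:stat} holds. Each $\eta_s$ occurs infinitely often in the cross-section at time $t$, and averaging $k$ copies of it uses a weight of norm $k^{-1/2}$. So $\eta_s\in\mathbb S_t(y)$ for all $s$. Since $\mathbb S_t(y)$ is a closed subspace by Proposition \ref{prop:dual}, we get $\mathbb S_t(y)=\csp(\eta_s:s\in\mathbb Z)=\mathbb D(y)\ne\{0\}$.
\end{example}

\section{Conclusions}\label{sec:conc}

The static and the dynamic factor space are determined by the same test: a variable is orthogonal to the space when its squared covariances with the observations have a finite sum. The two models differ only in whether the sum runs over one date or over all dates. The nesting of the spaces, the orthogonality of the three components and their uniqueness all follow from this.

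\appendix
\section{Proof of Proposition \ref{prop:dual}}\label{app:dual}

We use the standard argument showing that the multivalued part of the closure of an operator is the orthogonal complement of the domain of its adjoint. Fix $t$. Let $(z_\alpha)$ be the family $(y_{it})_i$ in the static case and $(y_{is})_{i,s}$ in the dynamic case, and put
\[
G=\Bigl\{\Bigl(b,\sum_\alpha b_\alpha z_\alpha\Bigr): b\text{ finitely supported}\Bigr\}\subseteq\ell^2\oplus\mathcal H .
\]
We identify a dynamic weight $c$ with the array $b$ given by $c_i(\theta)=\sum_sb_{is}e^{\iota(s-t)\theta}$. This preserves norms, and $c(L)y_t=\sum_{i,s}b_{is}y_{is}$ when $b$ is finitely supported. So every element of $G$ is a weight paired with its output.

Conversely, every weight paired with its output lies in the closure $\overline G$. Such a pair is by definition the limit of its truncations to the first $n$ series, so it suffices to consider these. A truncated static pair belongs to $G$. A truncated dynamic pair has squared norm $\frac1{2\pi}\int c^n(I_n+f^n_y)c^{n*}\,d\theta$, and trigonometric polynomials are dense for this norm. Indeed, one can approximate $c^n$ by the bounded functions $c^n\mathbf 1_{\{\|c^n(\theta)\|\le m\}}$, and these by their Fej\'er means, using dominated convergence each time.

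It follows that, in both cases, $v$ belongs to the aggregation space if and only if $(0,v)\in\overline G=G^{\perp\perp}$. A pair $(b,u)\in\ell^2\oplus\mathcal H$ lies in $G^\perp$ if and only if $\overline{b_\alpha}=-\langle z_\alpha,u\rangle$ for all $\alpha$. The variables $u$ that occur in such pairs are therefore exactly those with $\sum_\alpha|\langle z_\alpha,u\rangle|^2<\infty$, and $(0,v)\in G^{\perp\perp}$ means that $v$ is orthogonal to all of them. This sum is $Q_t(u)$ in the static case and $Q(u)$ in the dynamic case. \qed

\end{document}
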